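# Rational Consensus without Priors: Ex Post Equilibrium under Crash Failures When the Correct Agents Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Vilaça showed that no fair consensus protocol tolerating a crash is an ex post Nash equilibrium. They obtained an equilibrium against single agents by assuming a suitable distribution on failures. We show that the impossibility can be confined to contexts in which all correct agents want the same value.

We work in their synchronous model, with $n$ agents who care only about consensus, at most $f$ crashes ($1\le f\le n-2$), and any finite set of values. A coalition has fewer than $n-f$ members, who share a preference and communicate only over the network. We give a fair $O(f)$-round protocol that needs no distribution on failures and no computational assumption. If some correct agent prefers another value, a coalition gains nothing by deviating, even when it knows the failure pattern and all preferences. This determines exactly which initial configurations admit an equilibrium under every failure pattern.

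In the remaining contexts, a $T$-round version of the protocol, for $T\ge 12f+18$, lets $k$ agents raise the probability of their value by only $O(kf/(n(n-f)T))$. This is optimal up to a constant factor. No bound that vanishes with $T$ is possible for coalitions of size $n-f$, with send omissions, or in asynchronous systems.

## 1 Introduction

Consensus lets a group of processes settle on one of their proposed values even though some of them fail. It underlies replicated services and distributed commitment, and for synchronous systems with crashes it has been understood for decades [7]. The classical protocols take for granted that a process that has not crashed does what it is told. That is harder to justify when the processes belong to agents who care which value is chosen.

Abraham, Dolev, and Halpern [1] gave fair leader-election protocols that resist coalitions of such agents when nobody fails. Once crashes are allowed, the known results restrict the deviations, the preferences, or the failures. Bei, Chen, and Zhang [3] handle crashes and coalitions, but count only deviations that guarantee consensus under every failure pattern, and do not require fairness. Afek et al. [2] make further assumptions about preferences. Clementi et al. [5] obtain fairness with high probability against coalitions of size $o(n/\log n)$, provided that all failures occur before the protocol starts. Ranchal-Pedrosa and Gramoli [10] study the different problem of agents who profit from disagreement.

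The closest work is that of Halpern and Vilaça [6]. They ask for a *fair* protocol, in which every correct agent gets its way with probability at least $1/n$, that is also an *ex post equilibrium*. This means that deviating does not pay in any *context*, that is, for any fixed failure pattern and initial preferences. They prove that one crash makes this impossible. They then assume a prior on contexts that satisfies uniformity and reachability conditions, and construct an equilibrium against single deviators.

Their counterexample has a special feature. One agent prefers 1, all others prefer 0, and the lone dissenter crashes. So the deviation pushes toward a value that every correct agent wants. This leaves open the case that motivates fairness in the first place: can agents exploit crashes to win a dispute against another *correct* agent?

We show that this can be prevented completely, without a prior. Let $1\le f\le n-2$ bound the number of crashes. We use the utilities of [6]. We consider coalitions of $k<n-f$ agents who share a preference and have no communication outside the network during the run. For each $R\ge1$ we give a fair protocol with $R+6f+9$ rounds, and we prove the following.

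- **Exact equilibrium.** If some correct agent does not share the coalition's preference, no deviation increases the probability of the coalition's value (Theorem 3(a)). The deviators may know the context and may themselves be faulty.
- **A characterization.** Call an initial configuration *nearly unanimous* if, for some value, the number of agents who do not prefer it is between 1 and $f$. At such a configuration no fair protocol is an equilibrium under every failure pattern. At all other configurations our protocol is, against like-minded coalitions of any size (Corollary 1). This includes the case in which all agents propose different values.
- **The optimal residual gain.** In every context, the coalition raises the probability of its value by at most $6kf/(n(n-f)R)$. For $T\ge12f+18$, the best worst-case bound attainable in $T$ rounds is $\Theta(kf/(n(n-f)T))$ (Corollary 2).

The protocol avoids relying on an agent's testimony against its own interest. The agents who prefer a value supply the evidence in its favor, and the other agents supply the evidence against it. This is in the spirit of Milgrom and Roberts [8].

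Several ingredients come from earlier work. Halpern and Vilaça use random numbers as receipts, and use secret sharing [11] to hide the lottery. We impose tight deadlines on the receipts, as in distance bounding [4]. The $1/R$ bound uses a hidden random threshold, an idea from randomized coordinated attack [12] and fair coin tossing [9]. Our lower bound for crashes is a quantitative form of the message-by-message argument of [3, 6].

Section 2 gives the model. Section 3 contains the lower bounds, the protocol, and its analysis. Section 4 discusses the assumptions.

## 2 Model

We use the model of [6], with coalitions added. The agents form the set $N=\{1,\dots,n\}$, and every two of them share a private, authenticated channel. In each round the agents send, then receive, then update their states. Thus the messages an agent sends in round $m$ cannot depend on those it receives in round $m$. A message sent "to all" also goes to the sender.

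Agent $i$ has an initial preference $v_i$ in a finite set $V$ with $|V|\ge2$. We fix a linear order $<$ on $V$. The *camp* of a value $a$ is $C_a=\{i:v_i=a\}$.

A *failure* $(i,m,A)$ says that $i$ crashes in round $m$: its round-$m$ messages are delivered only to the agents in $A$, and it takes no further step. A *failure pattern* $F$ is a set of at most $f$ failures of distinct agents, where $1\le f<n$. Agents that do not appear as crashing in $F$ are *correct*. A *context* is a pair $(F,\vec v)$. The failure pattern binds an agent whether or not it follows the protocol.

An agent *survives* a round if it does not crash in that round or earlier. A camp survives a round if one of its members does. Agent $i$ *reaches* $j$ in round $m$ if $i$ survives round $m$, or if $(i,m,A)\in F$ and $j\in A$. These notions depend only on the context.

A protocol *solves fair consensus* if the following hold in every context when all agents follow it.

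- **Agreement:** Correct agents do not decide differently.
- **Termination:** With probability 1, each correct agent decides.
- **Integrity:** No agent decides twice.
- **Validity:** Only initial preferences are decided.
- **Fairness:** A value preferred by $t$ correct agents is the decision with probability at least $t/n$.

There is *consensus on $a$* if $a$ is someone's initial preference and all correct agents decide $a$. An agent may also decide $\bot\notin V$. As in [6], agents *care only about consensus*. Agent $i$ gets $\beta_{0i}$ from consensus on $v_i$, $\beta_{1i}$ from consensus on another value, and $\beta_{2i}$ otherwise, where $\beta_{0i}>\beta_{1i}>\beta_{2i}$.

A *coalition* is a nonempty set $K\subseteq C_c$ for some value $c$. A *deviation* replaces the strategies of its members by arbitrary ones. These may depend on the context and on randomness shared in advance, and need not be efficient. During the run, the members communicate only over the channels. The *advantage* of $K$ in a context is the supremum, over deviations, of the increase in the probability of consensus on $c$.

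Suppose that a protocol solves consensus, and that a deviation changes the probability of consensus on $v_i$ by $\delta$. Then

$$\text{the change in } i\text{'s expected utility is at most }(\beta_{0i}-\beta_{1i})\,\delta, \tag{1}$$

with equality if the deviation always produces consensus. So if the advantage is 0, no member can gain, whatever the numbers $\beta$ are.

## 3 Impossibility and Possibility without Priors

### 3.1 What cannot be avoided

We first show that every fair protocol can be manipulated at every nearly unanimous configuration, and bound the extent from below.

**Theorem 1.** *Let $\vec\sigma$ solve fair consensus.*

*(a) For every nearly unanimous $\vec v$, there is a failure pattern under which a single correct agent has positive advantage.*

*(b) If the correct agents always decide by round $T$ and $1\le k\le n-f$, then in some context a coalition of at most $k$ correct agents has advantage at least $kf/(2n(n-f)T)$.*

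*(c) The supremum of the advantage, over contexts and coalitions of size $n-f$, is at least $f/n$.*

*The deviations that witness these claims always produce consensus.*

*Proof.* Let $\vec v$ and $c$ be such that $D=N\setminus C_c$ has between 1 and $f$ members. Partition $C_c$ into groups $K_1,\dots,K_q$. Let $F(m,j)$ be the pattern in which all of $D$ crashes in round $m$, reaching exactly $K_1\cup\dots\cup K_j$. Let $p(m,j)$ be the probability of consensus on $c$ in the context $(F(m,j),\vec v)$.

Under $F(1,0)$, the correct agents see what they would see if everyone preferred $c$. So $p(1,0)=1$. They cannot distinguish $F(m,q)$ from $F(m+1,0)$, so $p(m,q)=p(m+1,0)$.

Let $\delta_T$ be the probability that, with no failures, all agents decide a value other than $c$ by round $T$. Fairness gives $\lim_T\delta_T\ge|D|/n$. Through round $T$, the agents in $C_c$ cannot distinguish $F(T,q)$ from the absence of failures. Hence $p(T,q)\le1-\delta_T$, and

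$$\sum_{m=1}^{T}\sum_{j=1}^{q}\bigl(p(m,j-1)-p(m,j)\bigr)=1-p(T,q)\ge\delta_T .$$

Some term is therefore at least $\delta_T/(qT)$. Under the corresponding pattern $F(m,j)$, the group $K_j$ can discard its round-$m$ messages from $D$. The correct agents then behave exactly as under $F(m,j-1)$. So $K_j$ has advantage at least $\delta_T/(qT)$.

For (a), use singleton groups and any $T$ with $\delta_T>0$. For (b), take $|D|=f$ and $q=\lceil (n-f)/k\rceil\le2(n-f)/k$, and note that $\delta_T\ge f/n$. For (c), take $|D|=f$ and the pattern $F(T,q)$, and let all of $C_c$ simply decide $c$. This gains at least $\delta_T$, and $T$ is arbitrary. ∎

### 3.2 Obtaining an ex post equilibrium

#### 3.2.1 A first attempt

The obvious protocol floods the preferences for $f+1$ rounds and then draws a dictator among the agents that were heard of. Suppose that $i$ crashes in round 1 and reaches only $j$, where $v_j\ne v_i$. Then $j$ can gain by not mentioning $i$, even if the correct agents are evenly divided. The defect is that $j$ is asked to testify against its own interest. We remove it in three steps.

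First, we draw the dictator from all of $N$, and give its value priority only if *its own camp* heard from it. Opponents then have nothing to suppress. The camp is tempted to claim too much, so every agent tests the links inside the camp for itself.

Second, Validity forces us to find out which values are present. An entire camp may crash, and then only other camps can report on it. So for each value $b$ we keep a separate list $P_b$ of the values present, which camp $b$ never forwards. The value $b$ can win only if it has the highest priority on this list.

Third, if all agents outside camp $b$ crash, nobody is left to keep $P_b$. The survivors must then fall back on their common preference. We make this transition gradually over $R$ rounds. It is the only source of positive advantage.

#### 3.2.2 The protocol

From here to the end of Section 3.2, assume that $1\le f\le n-2$ and $R\ge1$. Let $M=R\cdot(nf)!$. Identify $N$ with $\mathbb Z_n$, and $\mathbb Z_M$ with $\{0,\dots,M-1\}$. Fix a finite field with more than $nM$ elements. Encode $\mathbb Z_n\times\mathbb Z_M$ injectively in it, and assign the agents distinct nonzero field elements.

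The protocol $\vec\sigma^R$ has seven stages. A message of the wrong form, or with an entry out of range, is treated as not received. An agent may *object*. This affects only its final decision, and it continues to send messages as prescribed.

**Stage 1: declarations (1 round).** Agent $i$ chooses a uniform secret $x_i\in\mathbb Z_n\times\mathbb Z_M$, and a uniform polynomial of degree at most $n-f-1$ with constant term $x_i$. To each $j$ it *declares* $v_i$ and sends $j$'s *share*, the value of the polynomial at $j$'s field element.

**Stage 2: link tests ($f+1$ phases of 3 rounds).** Phase $t$ has the following rounds.

- *Issue.* Each $h$ sends each $i$ a fresh uniform number $z^t_{hi}\in\{1,\dots,n^3\}$.
- *Forward.* Each $i$ sends to all the numbers just issued to it, labeled by issuer.
- *Return.* If $j$ has just received from $i$ a number $z$ labeled $h$, then $j$ returns $(i,z)$ to $h$. A return message has at most one entry for each $i$.

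Agent $h$ *verifies* $(i,j)$ in phase $t$ if it receives $(i,z^t_{hi})$ from $j$. It objects if it receives an entry $(i,z)$ with $z\ne z^t_{hi}$.

Agent $h$ *certifies $s$ with value $a$* if there are agents $s=j_0,j_1,\dots,j_{f+1}$, not necessarily distinct, such that all of them declared $a$ to $h$ and $h$ verified $(j_{t-1},j_t)$ in phase $t$ for every $t$. In that case, let $\prec^h_s$ be the order $<$ with $a$ moved to the front. We say that it *promotes* $a$. If $h$ does not certify $s$, let $\prec^h_s$ be $<$.

**Stage 3: roll call (1 round).** Each agent sends a blank message to all. Let $H^g$ be the set of values declared to $g$ by the agents that $g$ hears from in this round.

**Stage 4: testimony ($f+1$ rounds).** Agent $g$ starts with $P^g_b=H^g$ for every $b\in V$. In each round it sends to all the sets $P^g_b$ for $b\neq v_g$. Then, for every $b\in V$, it replaces $P^g_b$ by the union of the sets labeled $b$ that it received in that round.

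At the end of the stage, $b$ is *undefeated for $s$* at $h$ if $b$ is the $\prec^h_s$-first element of $P^h_b$. The *verdict* $y^h(s)$ is the $\prec^h_s$-**last** undefeated value, or $\bot$ if there is none.

**Stage 5: heartbeats ($R$ rounds).** In each round, each agent sends a blank message to all. The *level* $\ell_i\in\{0,\dots,R\}$ is the number of these rounds in which $i$ hears from an agent that declared to $i$ a value other than $v_i$.

**Stage 6: reports ($2f+2$ rounds).** In each of the first $f+1$ rounds, every $i$ sends $\ell_i$ to all. Let $r^h_i$ be the number of these rounds in which $h$ hears from $i$, and let $\ell^h_i$ be the first level that $h$ receives from $i$.

In the other $f+1$ rounds, the agents flood vectors in $\{0,\dots,f+1\}^N$. Agent $h$ starts with $r^h$. In each round it sends its vector to all and replaces it by the coordinatewise maximum of the vectors received. Call the result $\hat r^h$.

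Agent $h$ objects if, for some $i$, either $\hat r^h_i>r^h_i+1$ or $\ell^h_i<\ell_h-1$. It sets

$$w^h_i=\max(\hat r^h_i-1,\,0),\qquad W^h=\sum_i w^h_i,\qquad \rho^h=\frac{1}{R\,W^h}\sum_{i:\,w_i^h>0} w^h_i\,\ell^h_i .$$

If $h$ has not objected, it has received every level in this sum. If it has objected, set $\rho^h=0$ instead. Since $w_h^h=f$ and $W^h\le nf$, the number $\rho^hM$ is an integer between 0 and $M$.

**Stage 7: lottery (1 round).** Each agent sends to all the shares that it holds. For every $i\ne h$ with $w^h_i>0$, agent $h$ interpolates $x_i$ from the $n-f$ shares of $x_i$ with the lowest-numbered senders. It uses $(0,0)$ if it has too few shares or the result encodes no secret. It adds these results to its own secret $x_h$, obtaining $(s,u)\in\mathbb Z_n\times\mathbb Z_M$.

If $h$ has objected, it decides $\bot$. Otherwise it decides $y^h(s)$ if $u<\rho^hM$, and $v_h$ if not.

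The protocol takes $R+6f+9$ rounds, and its communication is polynomial in $n$, $|V|$, and $R$.

The choice of the *last* undefeated value deserves a comment. Suppose that a camp $a$ of high priority crashes during the roll call and is heard only by camp $b$. Then both $a$ and $b$ may be undefeated. The rule gives $b$ the victory that it could have obtained by keeping quiet about $a$.

We begin the analysis with a form of the standard clean-round argument [7]. Fix rounds $m_1<\dots<m_{f+1}$ and a set $X\subseteq N$. An *$X$-chain* from $j_0$ to $j_{f+1}$ is a sequence $j_0,\dots,j_{f+1}$ with $j_0,\dots,j_f\in X$ in which $j_{t-1}$ reaches $j_t$ in round $m_t$ for every $t$.

**Lemma 1.** *Suppose that some $e\in X$ survives round $m_{f+1}$. If there is an $X$-chain from $g$ to some agent, then there is one from $g$ to every agent.*

*Proof.* Choose $t$ such that nobody crashes in round $m_t$. Then $j_{t-1}$ reaches everyone in that round. Replace $j_t,\dots,j_f$ by $e$, and $j_{f+1}$ by the desired endpoint. ∎

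The next lemma says that the lottery of a correct agent who follows the protocol cannot be biased.

**Lemma 2.** *Let $|K|<n-f$, let all agents outside $K$ follow $\vec\sigma^R$, and let $h\notin K$ be correct. Conditional on $y^h$, on $\rho^h$, and on whether $h$ objects, the pair $(s,u)$ computed by $h$ is uniform.*

*Proof.* Fix the shares of $x_h$ given to $K$, and all random choices other than $h$'s secret and polynomial. There are at most $n-f-1$ such shares, so $x_h$ remains uniform [11].

Agents outside $K$ make no use of their shares before Stage 7. The members of $K$ send their Stage 7 messages before receiving any. So the fixed data determine all messages, apart from the shares of $x_h$ held and passed on by agents outside $K$. In particular, they determine $y^h$, $\rho^h$, whether $h$ objects, and every summand of $(s,u)$ other than $x_h$. ∎

Call a run *compliant* if all agents follow the protocol. Call an agent *finishing* if it survives Stage 7. Only finishing agents decide. For a finishing agent $h$, call $(i,j)$ *feasible in phase $t$* if $i$ reaches $j$ in the forward round and $j$ reaches $h$ in the return round. In a compliant run, $h$ verifies exactly the feasible pairs.

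**Lemma 3.** *In a compliant run, no finishing agent objects, and the following hold.*

*(a) The weights $w_i$ and the number $\rho$ depend only on the context, and are the same at all finishing agents. We have $w_i=f$ for correct $i$. If two camps survive Stage 5, then $\rho=1$. If only one camp survives Stage 4, then $\rho=0$.*

*(b) Suppose that two camps survive Stage 4. Then the sets $P_b$ and the verdicts $y(s)$ depend only on the context, and are the same at all finishing agents. Each $y(s)$ is an initial preference, and $y(s)=v_s$ if $s$ is correct.*

Here and below, "two camps" means at least two.

*Proof.* No wrong number is returned in Stage 2. Everything computed in Stages 2–6, other than the random numbers themselves, is determined by the context.

(a) If two camps survive Stage 5, every agent surviving it has level $R$. Otherwise the survivors all lie in one camp. Let $m$ be the number of rounds of Stage 5 that some agent outside this camp survives. Then every survivor has level $m$ or $m+1$. If only one camp survives Stage 4, all levels are 0.

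Similarly, the counts $r^g_i$ of the agents $g$ that survive the first half of Stage 6 differ by at most 1. So no finishing agent objects. The entry $\hat r^h_i$ is the maximum of $r^g_i$ over the agents $g$ that have an $N$-chain to $h$ in the second half of the stage. By Lemma 1, it does not depend on $h$. It equals $f+1$ for correct $i$. This proves (a).

(b) By construction,

$$P^h_b=\bigcup\{H^g:\text{there is an }(N\setminus C_b)\text{-chain from }g\text{ to }h\text{ in Stage 4}\}. \tag{2}$$

For every $b$, some agent outside $C_b$ survives Stage 4. So by Lemma 1, $P_b^h$ does not depend on $h$. Let $U=\bigcup_bP_b$. For each value $a$,

$$\begin{aligned}&\text{if } C_a \text{ survives the roll call, then } a\in P_b\text{ for all } b;\\ &\text{if it does not, then } P_a=U.\end{aligned}\tag{3}$$

In the first case, an agent $e\notin C_b$ that survives Stage 4 has $a\in H^e$, and $e,\dots,e,h$ is a chain. In the second case, every chain in Stage 4 is an $(N\setminus C_a)$-chain.

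Let $a\in U$. Some $e\in C_a$ was heard at the roll call, and so survives Stage 2. We claim that $h$ certifies $s$ with value $a$ if and only if some $C_a$-chain starts at $s$ in the forward rounds. A certifying sequence is such a chain. Conversely, by Lemma 1 we may take the chain to end at $e$. For $1\le t\le f$, agent $j_t$ reaches someone in phase $t+1$, so it survives phase $t$. Also $j_{f+1}=e$ survives phase $f+1$. Hence all the pairs are feasible. All these agents also survive Stage 1, so $h$ has their declarations. This proves the claim.

It follows that the restriction of $\prec^h_s$ to $U$ does not depend on $h$. Undefeated values lie in $U$, so $y^h(s)$ does not depend on $h$ either. By (3), $U$ is nonempty and its first element is undefeated. So $y(s)\in U$, and it is an initial preference. If $s$ is correct, then $v_s$ is promoted and lies in every $P_b$, so it is the only undefeated value. ∎

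**Theorem 2.** *If $1\le f\le n-2$ and $R\ge 1$, then $\vec\sigma^R$ solves fair consensus in $R+6f+9$ rounds.*

*Proof.* Termination and Integrity are immediate. By Lemma 3, the finishing agents agree on the weights, and each of them has positive weight. An agent with positive weight survived Stage 1, so at least $n-f$ correct agents hold shares of its secret. Thus all finishing agents compute the same pair $(s,u)$, which is uniform by Lemma 2.

If $u<\rho M$, then $\rho>0$. So two camps survive Stage 4, and all finishing agents decide the initial preference $y(s)$. Otherwise $\rho<1$. So only one camp survives Stage 5, and all finishing agents decide its value. This gives Agreement and Validity. In both cases the decision is $v_s$ whenever $s$ is correct, which gives Fairness. ∎

#### 3.2.3 Incentives

Consensus on $c$ requires every correct agent to decide $c$. So it suffices to bound the probability that *one* correct agent outside the coalition does so. We need not enumerate deviations, or show that agents still agree after a deviation.

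Fix a context, a coalition $K\subseteq C_c$ with $|K|<n-f$, a deviation, and a correct agent $h\notin K$. We drop the superscript $h$. Unprimed symbols refer to compliant runs, and are constants. Primed symbols refer to runs under the deviation, and are random variables. Let $G$ be the event that $h$ does not object under the deviation. Let

$$\varphi=\frac{|\{s:y(s)=c\}|}{n},\qquad \varphi'=\frac{|\{s:y'(s)=c\}|}{n}.$$

The main lemma says that the coalition cannot improve the verdict.

**Lemma 4.** *If two camps survive Stage 4, then $E[\mathbf 1_G\,\varphi']\le\varphi$.*

*Proof.* A *forgery* occurs when $h$ receives an entry $(i,z)$ from $j$ in a phase in which $(i,j)$ is not feasible. Let $A$ be the event that a forgery occurs. We also use the following condition on the compliant sets:

> $(\star)$ $c\in P_c$, and there is no $b\neq c$ such that $c\notin P_b$ and $b$ is the $<$-first element of $P_b$.

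The proof has four steps.

*Step 1: $\Pr[A\cap G]\le\Pr[A]/n$.*

Let $A_t$ be the event that the first forgery is in phase $t$. For a pair $(i,j)$ that is infeasible in phase $t$, let $A_{tij}\subseteq A_t$ be the event that there is no forgery in an earlier phase and $h$ receives from $j$ an entry for $i$ in phase $t$.

If this event can occur, then $j$ reaches $h$ in the return round, so $i$ does not reach $j$ in the forward round. In particular $i\ne j$ and $i\ne h$. At the start of the forward round, only $h$ and $i$ can have information about $z^t_{hi}$. The forward message of $h$ does not depend on this number, and that of $i$ is not delivered to $j$. So $z^t_{hi}$ is independent of the earlier phases together with $j$'s return message. Since $h$ objects to a wrong number,

$$\Pr[A_{tij}\cap G]\le \Pr[A_{tij}]/n^3\le\Pr[A_t]/n^3 .$$

Sum over the at most $n^2$ pairs, and then over the disjoint events $A_t$.

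*Step 2: Assume $(\star)$. If $c$ is the $\prec_s$-first element of $P_c$, then $y(s)=c$. Moreover, $\varphi\ge1/n$.*

Under the hypothesis, $c$ is undefeated. Suppose that $b$ is undefeated and $c\prec_s b$. Then $c\notin P_b$, so $P_b\subseteq P_c$ by (3). The promoted value, if there is one, either is $c$ or lies outside $P_c$. In both cases it lies outside $P_b$. Thus $b$ is the $<$-first element of $P_b$, contradicting $(\star)$. So $y(s)=c$.

Since $c\in P_c$, some $j\in C_c$ survives Stage 2. The constant sequence certifies $j$, so $\prec_j$ promotes $c$. Hence $y(j)=c$ and $\varphi\ge1/n$.

*Step 3: If $y'(s)=c$ for some $s$ in some run of the deviation, then $(\star)$ holds.*

If $C_c$ survives the roll call, then $(\star)$ follows from (3). Suppose that it does not. Then all of $K$ has crashed before Stage 4. So (2) holds for the primed sets, with the same chains, and $P'_b\subseteq P'_c$ for all $b$.

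Let $g$ start one of these chains. If a member of $C_c$ reaches $g$ at the roll call, then $c\in H^g$. If none does, then $g$ hears only agents outside $K$, and the deviation does not change $H^g$. Therefore, for every $b$,

$$c\notin P_b\ \Longrightarrow\ P'_b=P_b. \tag{4}$$

Since $y'(s)=c$, the value $c$ is the $\prec'_s$-first element of $P'_c$. Applying (4) with $b=c$ shows that $c\in P_c$.

Now suppose that $b\ne c$, that $c\notin P_b$, and that $b$ is the $<$-first element of $P_b=P'_b$. A value promoted by $\prec'_s$ either is $c$ or lies outside $P'_c$, so it lies outside $P'_b$. Hence $b$ is undefeated in the deviating run. As $b\in P'_c$, we have $c\prec'_sb$. This contradicts $y'(s)=c$.

*Step 4: In a run without forgery, $y'(s)=c$ implies $y(s)=c$.*

By Steps 2 and 3, it suffices to show that no $a\in P_c$ satisfies $a\prec_sc$. Suppose that one does. In a compliant run, $a$ enters $P_c$ through a member of $C_a$ heard at the roll call and an $(N\setminus C_c)$-chain to $h$. None of these agents is in $K$, so $a\in P'_c$ as well.

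Since $a\prec_sc$, the order $\prec_s$ does not promote $c$. Neither does $\prec'_s$. Indeed, only members of $C_c$ can declare $c$, and without forgery only feasible pairs are verified. So a sequence certifying $s$ with value $c$ under the deviation would also do so in a compliant run.

If $\prec_s$ promotes some other value, its certifying sequence lies outside $K$. The declarations and link tests of these agents are unaffected by the deviation, so $\prec'_s$ equals $\prec_s$. If $\prec_s$ promotes nothing, then $a<c$, and $\prec'_s$ does not promote $c$. In both cases $a\prec'_sc$. So $c$ is not the first element of $P'_c$, contradicting $y'(s)=c$.

We now combine the steps. If $(\star)$ fails, then $\varphi'=0$ by Step 3. If it holds, then by Steps 4, 1, and 2,

$$E[\mathbf 1_G\,\varphi']\le(1-\Pr[A])\,\varphi+\Pr[A\cap G]\le(1-\Pr[A])\,\varphi+\Pr[A]/n\le\varphi .$$

This proves the lemma. ∎

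We can now prove the main result.

**Theorem 3.** *Let $1\le f\le n-2$ and $R\ge1$. Consider $\vec\sigma^R$ in any context, and let $K\subseteq C_c$ be a coalition of size $k<n-f$.*

*(a) If some correct agent does not prefer $c$, the advantage of $K$ is 0.*

*(b) If all correct agents prefer $c$, the advantage of $K$ is at most*

$$\frac{6kf}{n(n-f)R}.$$

*Proof.* (a) Choose a correct $h$ with $v_h\ne c$. By Lemma 2, under the deviation $h$ decides $c$ with probability $E[\mathbf 1_G\,\rho'\varphi']$. Without the deviation, there is consensus on $c$ with probability $\rho\varphi$.

We claim that $\rho'\le\rho$. If $C_c$ survives Stage 5, then so does $h$'s camp, and $\rho=1$. Otherwise, no member of $C_c$ takes part in Stage 6. So the weights are unchanged, and every agent $i$ of positive weight lies outside $C_c$ and reports its true level.

Consider a round counted in such an agent's level $\ell'_i$. In this round, $i$ is reached by an agent $j$ that declared a value other than $v_i$. Either $j\notin K$ and the declaration was true, or $v_j=c$. In both cases $v_j\ne v_i$, so the round is also counted in $\ell_i$. Thus $\ell'_i\le\ell_i$, and the claim follows.

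If $\rho=0$, we are done. Otherwise two camps survive Stage 4, and Lemma 4 gives $E[\mathbf 1_G\,\rho'\varphi']\le\rho\varphi$.

(b) Since $k<n-f$, there is a correct $h\notin K$, and $v_h=c$. Without the deviation, there is consensus on $c$ with probability $1-\rho(1-\varphi)$. If $\rho=0$, nothing can be gained. So assume that $\rho>0$. Then Lemma 4 applies, and Lemma 3(b) gives $1-\varphi\le f/n$.

We claim that, on the event $G$,

$$\rho'\ge\rho-\Delta,\qquad\text{where }\Delta=\frac{2k+4}{(n-f)R}. \tag{5}$$

First consider the levels. Let $i\notin K$ survive Stage 5. If $v_i=c$, the agents whose heartbeats count toward $\ell_i$ lie outside $K$. If $v_i\ne c$, then $i$ hears $h$ in every round. In both cases $\ell'_i\ge\ell_i$.

Let $B=\ell_h-1$. For each $i$ that reports to $h$, let $\lambda_i$ (respectively $\lambda'_i$) be its reported level minus $B$. By the proof of Lemma 3, $0\le\lambda_i\le2$. We have just seen that $\lambda'_i\ge\lambda_i$ for $i\notin K$. On $G$, every reported level is at least $\ell'_h-1\ge B$, so all $\lambda'_i$ are nonnegative.

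Next consider the weights. On $G$ we have $r'_i-1\le w'_i\le r'_i$, and the same holds without primes. Also $r'_i\le r_i$, with equality for $i\notin K$. Hence $w'_i\le w_i+1$ for all $i$, and $w'_i\ge w_i-1$ for $i\notin K$. For correct $i$ we have $w'_i\le f=w_i$, with equality if $i\notin K$. At most $f$ agents are faulty, and every weight is at most $f$. Therefore

$$W'\le W+f,\qquad \sum_iw'_i\lambda'_i\ \ge\ \sum_iw_i\lambda_i-2kf-2f .$$

Let $\bar\lambda=\sum_iw_i\lambda_i/W=R\rho-B$, so that $\bar\lambda\le2$. Since $W\ge(n-f)f$,

$$R\rho'-B\ \ge\ \frac{\bar\lambda W-2(k+1)f}{W+f}\ \ge\ \bar\lambda-\frac{(2k+4)f}{W}\ \ge\ \bar\lambda-\frac{2k+4}{n-f}.$$

This proves (5).

Let $\rho_0=\max(\rho-\Delta,0)$. By Lemma 2, (5), and Lemma 4, under the deviation $h$ decides $c$ with probability

$$E\bigl[\mathbf 1_G\,(1-\rho'(1-\varphi'))\bigr]\ \le\ 1-\rho_0+\rho_0\,E[\mathbf 1_G\,\varphi']\ \le\ 1-\rho_0(1-\varphi).$$

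So the advantage is at most $(\rho-\rho_0)(1-\varphi)\le\Delta f/n$. Finally, $2k+4\le6k$. ∎

Together with Theorem 1, this determines where an exact equilibrium exists.

**Corollary 1.** *Let $1\le f\le n-2$, and let agents care only about consensus. For an initial configuration $\vec v$, the following are equivalent.*

1. *$\vec v$ is not nearly unanimous.*
2. *There is a fair consensus protocol from which no single agent gains by deviating in any context $(F,\vec v)$.*
3. *No member of any coalition, of any size, gains from a deviation from $\vec\sigma^1$ in any context $(F,\vec v)$.*

*If these hold and $|V|=2$, then $\vec\sigma^1$ is a strong Nash equilibrium in every context $(F,\vec v)$: no set of agents, like-minded or not, can deviate so that one member gains and none loses.*

*Proof.* Statement 3 implies statement 2 by Theorem 2. Statement 2 implies statement 1 by Theorem 1(a) and the equality case of (1).

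Assume statement 1. If $\vec v$ is unanimous, every agent already gets its best outcome. Otherwise, more than $f$ agents lie outside each camp. So every coalition has fewer than $n-f$ members and faces a correct opponent. Theorem 3(a) and (1) give statement 3.

Finally, let $|V|=2$, and consider a set of agents that contains both preferences. If one member gains, then by (1) the probability of its value rises. The probability of the other value then falls, so by (1) another member loses. ∎

It also determines the best approximate guarantee.

**Corollary 2.** *Let $f,k\ge1$, $k+f<n$, and $T\ge12f+18$. For a fair consensus protocol that decides by round $T$, take the supremum of the advantage over all contexts and all coalitions of size at most $k$. Let $\varepsilon^*$ be the infimum of this quantity over such protocols. Then*

$$\frac{kf}{2n(n-f)T}\ \le\ \varepsilon^*\ \le\ \frac{12kf}{n(n-f)T}.$$

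*Proof.* Use Theorem 1(b), and Theorems 2 and 3 with $R=T-6f-9\ge T/2$. ∎

### 3.3 Omissions and asynchrony

Extra rounds help against crashes because the survivors know the time of a crash to within one round. We now show that they cannot drive the advantage to 0 in two models that lack this property.

With *send omissions*, the system is synchronous, and the context names up to $f$ faulty agents and specifies which of their messages are lost. In an *asynchronous* system, up to $f$ agents may crash and messages have arbitrary finite delays. There the context includes a schedule, fixed in advance.

**Theorem 4.** *Let $1\le f<n$ and $1\le k\le n-f$. Suppose that $\vec\sigma$ satisfies Agreement, Termination, and Validity in one of these two models, and is fair when all agents run in lockstep and no message is lost or delayed. Then the supremum of the advantage, over contexts and coalitions of at most $k$ correct agents, is at least $kf/(2n(n-f))$, whatever the running time. In the asynchronous model, contexts without failures suffice.*

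*Proof.* Let a set $D$ of $f$ agents prefer $a$, and let the others prefer $c\ne a$. Partition $C_c$ into $q\le2(n-f)/k$ groups $K_1,\dots,K_q$ of size at most $k$.

In the asynchronous model, fix $T$. Let $S_j$ be the lockstep schedule without failures, except that messages sent in rounds $1,\dots,T$ from $D$ to $K_1\cup\dots\cup K_j$ arrive in round $T+1$. Under $S_0$, consensus on $c$ has probability at most $1-f/n$.

Under $S_q$, through round $T$, the agents in $C_c$ see what they would see if everyone preferred $c$ and $D$ had crashed at the start. So the probability of consensus on $c$ tends to 1 as $T$ grows.

The group $K_j$ can turn $S_{j-1}$ into $S_j$ by setting the relevant messages aside until round $T+1$. Hence some group has advantage at least $(f/n-o(1))/q$.

For send omissions, let $D$ be faulty, and let all its messages to $K_1\cup\dots\cup K_j$ be lost in $S_j$. The same argument applies, with $K_j$ ignoring $D$ forever. ∎

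The asynchronous contexts in this proof have correct agents in both camps. So neither part of Theorem 3 has an asynchronous analogue.

## 4 Discussion

In synchronous systems with crashes, no assumption about the likelihood of failures is needed to protect correct agents from coalitions of fewer than $n-f$ opponents. A profitable deviation exists in our protocol only when all correct agents want the value being pushed, and its size decreases at the optimal rate.

Since Theorem 3 holds context by context, it applies to every prior $\pi$. A single agent $i$ gains at most

$$(\beta_{0i}-\beta_{1i})\cdot\frac{6f}{n(n-f)R}\cdot\pi(\vec v\text{ is nearly unanimous}).$$

This does not subsume the positive results of [6]. For the priors allowed there, Halpern and Vilaça obtain an exact equilibrium that covers nearly unanimous configurations, in $f+1$ rounds, and they extend it to a sequential equilibrium. We make no claim about sequential equilibrium. Nor does Theorem 4 exclude approximate equilibria tailored to one prior in asynchronous systems.

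Three assumptions matter in our proofs. First, an agent is indifferent among the values other than its own. For two values this is no restriction, but for more it excludes general rankings. Second, when there are more than two values, we treat only coalitions with a common preference. Third, messages within a round are simultaneous, and colluders have no side channel during the run. The link tests rely on both conditions, and the lottery on the first. Bei, Chen, and Zhang [3] found that extra communication among colluders also makes their solution concept unattainable.

Two questions remain. Theorem 1(c) shows that the bound $k<n-f$ is necessary for Theorem 3(b), but we do not know whether it is necessary for Theorem 3(a). Likewise, Theorem 4 rules out a vanishing advantage under send omissions, but its omission contexts have unanimous correct agents. We do not know how much of the exact guarantee survives in that model.
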